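# Optimal Generalization Bounds and Compression Certificates for RLVR at Any Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression bounds can certify a small student distilled from a model trained by reinforcement learning with verifiable rewards (RLVR). They do not cover the trained teacher, and they do not say when a good student exists. We address both problems using two quantities. One is the Rademacher complexity $\rho$ of the single-token logit updates. The other is the *effective length* $L$, the expected number of sampling decisions per response that fine-tuning has altered.

For every model class and verifier, we prove that the uncompressed teacher has generalization gap $\tilde O(\rho\sqrt{1+L})$. Here $L$ may be replaced by the teacher's entropy plus its KL divergence from the base model on the training prompts. The parameter count does not appear, and response length and vocabulary size otherwise enter only logarithmically. We also prove that, when $L$ bounds the altered decisions on every rollout, some student has a compression certificate within the same distance of the teacher's reward. Both rates are optimal up to logarithms. In the worst case the student must outperform its teacher: otherwise its certificate converges at rate $m^{-1/4}$ in the number $m$ of prompts, instead of $m^{-1/2}$.

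## 1 Introduction

RLVR trains a language model on finitely many prompts, in the hope that the gain in reward carries over to new ones. Zhu, Alur and Kang [1] recently obtained non-vacuous guarantees of this kind at the 4B-parameter scale. They train a teacher, distill it into an adapter of a few thousand bits, and apply a compression bound to this student.

Two problems remain. The guarantee does not apply to the model that RLVR produced. It also depends on a successful distillation, and the authors leave open whether the necessary compression is possible for larger models.

The obstacle in both cases is that a policy chooses its own inputs. Suppose that learning its logits to precision $\gamma$ takes $D/\gamma^2$ labeled contexts. A response of $T$ tokens calls for $\gamma\approx T^{-1/2}$, and hence for $DT$ contexts. General reductions from responses to tokens enumerate the possible prefixes [3, 4], which costs about $T$ bits per context. This route needs about $DT^2$ prompts, even if fine-tuning changed very few tokens.

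We show that $\tilde O(DL)$ prompts suffice, where $L\le T$ counts only the altered decisions. The proof distills the teacher repeatedly, doubling the precision in each round. Each student is used to name the contexts on which the next one is trained. A round needs four times as many contexts as the last, but each context is four times cheaper to name.

Our contributions are:

1. **Generalization of the teacher.** We bound the gap of every policy in an arbitrary class, whatever the training algorithm (Theorem 1). One form uses only statistics of training rollouts (Corollary 1).
2. **A compression budget free of model size.** Every teacher is within Hellinger distance $\varepsilon$ of a student described by $\tilde O(D(1+L)/\varepsilon^2)$ bits, down to the statistical precision of the sample (Theorem 2).
3. **Optimal certificates.** Distilling and then certifying attains the minimax rate, provided that students may extrapolate beyond the teacher (Theorem 3).
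4. **Matching lower bounds.** These three results are tight up to logarithms, and students that do not outperform the teacher give a polynomially worse rate (Theorems 4 and 5).

## 2 Preliminaries

We describe the RLVR setting (Section 2.1), compression certificates (Section 2.2), and our measure of token-level complexity (Section 2.3).

### 2.1 Reinforcement Learning with Verifiable Rewards

Prompts $x$ lie in a countable set. Responses $y\in[V]^T$ are padded to length $T$, and $V\ge2$. The state at step $t$ is $s_t=(x,y_{<t})$. Given a base policy $\pi_0$, a *logit update* $f$ defines
$$\pi_f(v\mid s)\propto \pi_0(v\mid s)\,e^{f(s,v)}.$$
Any fine-tuned softmax model has this form, with $f$ the change in logits divided by the temperature.

A verifier is any function $r(x,y)\in[0,1]$. We draw $m\ge2$ training prompts i.i.d. from $\mathcal P_0$ and write $\hat{\mathcal P}_0$ for their empirical distribution. The population and training rewards are
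$$R(\pi)=\mathbb E_{x\sim\mathcal P_0,\,y\sim\pi}\,r(x,y),\qquad \hat R(\pi)=\mathbb E_{x\sim\hat{\mathcal P}_0,\,y\sim\pi}\,r(x,y).$$
We abbreviate $R(\pi_f)$ to $R(f)$, and likewise for $\hat R$.

### 2.2 Compression Certificates

Fix a prefix code on a countable set of policies, and let $|h|$ be the code length of $h$. Define
$$\mathrm{pen}(h)=\sqrt{\frac{|h|\log2+\log(2/\delta)}{2m}},\qquad \mathrm{Cert}(h)=\hat R(h)-\mathrm{pen}(h).$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$R(h)-2\,\mathrm{pen}(h)\le \mathrm{Cert}(h)\le R(h)\quad\text{for all }h.\tag{1}$$
This is the certificate of [1], written for a prefix code and exact per-prompt rewards.

### 2.3 Token-Level Complexity

Let $\mathcal F$ be any class of updates fixed before the sample is drawn. Its Rademacher complexity on $N$ state–token pairs $z_i=(s_i,v_i)$ is
$$\mathfrak r_N=\sup_{z_1,\dots,z_N}\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\sigma_if(z_i)\Big|,$$
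where the $\sigma_i$ are independent uniform signs. This quantity involves neither generation nor rewards. Throughout, we fix
$$\rho\ge\max\{\mathfrak r_m,\,m^{-1/2}\},\qquad D=m\rho^2,\qquad \ell=\log(mTV).$$

For example, consider a linearized network $f=\langle\theta,\phi(s,v)\rangle$ with $\|\theta\|\le B$ and $\|\phi\|\le1$. We may take $D=\max\{1,B^2\}$ in any dimension. For norm-bounded transformers, complexity bounds logarithmic in width and context length are given in [6].

The letters $C,c$ denote positive universal constants, and $\tilde O$ hides powers of $\ell$.

## 3 Generalization Bounds for Uncompressed Models

We define effective length and state the main bound (Section 3.1). We then express it through familiar training statistics (Section 3.2).

### 3.1 The Effective-Length Bound

**Counting altered decisions.** At a state $s$, draw one token from the fine-tuned policy and one from the base policy. We ask whether the update has moved their log-odds by at least $\rho$, giving partial weight to smaller moves:
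$$c_f(s)=\sum_{v,w}\pi_f(v\mid s)\,\pi_0(w\mid s)\,\min\Big\{1,\frac{(f(s,v)-f(s,w))^2}{\rho^2}\Big\}.$$
The *effective length* under a prompt distribution $Q$ is
$$L(f;Q)=\mathbb E_{x\sim Q,\,y\sim\pi_f}\sum_{t=1}^Tc_f(s_t)\le T.$$
A step contributes nothing if its distribution is unchanged. It contributes little if both policies are confident in the same token.

**Theorem 1 (Generalization of the teacher).** *For every class $\mathcal F$, verifier $r$ and distribution $\mathcal P_0$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$|R(f)-\hat R(f)|\le C\ell^2\rho\sqrt{1+L(f;\mathcal P_0)+L(f;\hat{\mathcal P}_0)}+\sqrt{\frac{2\log(1/\delta)}m}.$$

The proof is in Appendix A.5.

**Remark 1 (Evaluating the bound).** The effective lengths are those of the trained model, so other members of $\mathcal F$ may have much larger ones. They can be estimated without a verifier. Estimating $\hat R(f)$ from $n$ fresh rollouts per prompt, drawn after training, adds a Hoeffding term of order $(mn)^{-1/2}$.

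### 3.2 Extensions of Theorem 1

**Entropy and KL divergence.** Let
$$\hat\Lambda(f)=\frac1m\sum_{i=1}^m\Big[\mathrm{Ent}\big(\pi_f(\cdot\mid x_i)\big)+\mathrm{KL}\big(\pi_f(\cdot\mid x_i)\,\|\,\pi_0(\cdot\mid x_i)\big)\Big],$$
where entropy and divergence refer to whole responses. Equivalently, $\hat\Lambda(f)$ is the average negative log-likelihood of the teacher's responses under the base model.

**Corollary 1.** *With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$|R(f)-\hat R(f)|\le C\sqrt{\frac{(\ell^4D+\log(1/\delta))\,(1+\hat\Lambda(f))}{m}}.$$

**Disagreements under shared Gumbel noise.** Generate from $\pi_f$ by the Gumbel-max rule, as in [1]. Count the steps at which $\pi_0$, given the same prefix and noise, would choose a different token. Let $G(f)$ and $\hat G(f)$ be the expected counts under $\mathcal P_0$ and $\hat{\mathcal P}_0$.

**Corollary 2.** *With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
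$$|R(f)-\hat R(f)|\le C\ell^2\Big(\rho+\sqrt{\rho\,(G(f)+\hat G(f))}\Big)+\sqrt{\frac{2\log(1/\delta)}m}.$$

This bound permits high entropy. Both corollaries are proved in Appendix A.6.

**Multi-turn RLVR.** Treat the outputs of a fixed, possibly stochastic environment as further tokens. At those steps, let $\pi_0$ be the environment's law and set $f=0$. Theorem 1 applies unchanged, and environment tokens add nothing to $L$.

## 4 Compression via Progressive Distillation

Theorem 1 rests on a compression theorem. Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and
$$H_Q^2(\pi,\pi')=\mathbb E_{x\sim Q}\,H^2\big(\pi(\cdot\mid x),\pi'(\cdot\mid x)\big).$$
The distance $H_Q$ bounds the difference in reward under $Q$ for every verifier.

**Theorem 2 (Compression budget).** *Let $Q$ be a prompt distribution and let $\gamma=2^{-J}\in[128\rho,1]$ for an integer $J$. There is a set $\mathcal H\subseteq\mathcal F$ with*
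$$\log|\mathcal H|\le C\ell^2D(\gamma^{-2}+\ell)$$
*such that every $f\in\mathcal F$ has some $h\in\mathcal H$ with*
$$H_Q(\pi_f,\pi_h)\le C\gamma\sqrt{1+L(f;Q)}.$$

Up to logarithms, the $D/\gamma^2$ bits that give precision $\gamma$ on one token also give that precision along a generated response. We outline the construction here and prove the theorem in Appendices A.2–A.4.

**One round.** Round $j$ fits the teacher's logits to precision $\gamma_j=2^{-j}$. It uses $\tilde O(D/\gamma_j^2)$ state–token pairs with quantized labels. Boosting ensures that only a very small fraction of rollouts meet a poorly fitted state.

**Shrinking toward the base model.** An error of $\gamma_j$ at every step would accumulate to divergence $\gamma_j^2T$. Among all logits within $\gamma_j$ of the fit, we therefore choose those that minimize the weight $c(s)$ from Section 3.1. The divergence then becomes $O(\gamma_j^2L)$.

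**Naming states with the previous student.** The encoder selects states from rollouts of the previous student, which the decoder can reproduce. Selecting a state costs about as many bits as the divergence between teacher and student. Round $j$ therefore costs
$$\tilde O\big(D\gamma_j^{-2}\cdot(1+\gamma_j^2L)\big)=\tilde O\big(D\gamma_j^{-2}+DL\big)$$
bits. There are only logarithmically many rounds. Following each rollout for at most $\gamma^{-2}$ altered decisions gives the stated budget.

## 5 Optimal Compression Certificates

We now determine how much of a teacher's reward can be certified by distilling it and applying (1).

### 5.1 Certifying an Extrapolated Student

A student from Theorem 2 can lose $\varepsilon$ in reward and pays a penalty of about $\sqrt{DL/(\varepsilon^2m)}$. The best choice of $\varepsilon$ gives only $(DL/m)^{1/4}$.

To do better, consider the last round that noticeably improved the reward. We continue in the direction of that improvement, past the student that the round produced. This barely lengthens the description, and the additional reward pays for the penalty.

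Define the tail probability
$$\tau_f(\lambda)=\Pr_{x\sim\mathcal P_0,\,y\sim\pi_f}\Big[\sum_tc_f(s_t)>\lambda\Big].$$

**Theorem 3 (Optimal certificates).** *For every $\mathcal F$ and $\mathcal P_0$ there is a prefix code on finitely many policies, depending on neither the verifier nor the sample, with the following property. For every verifier, on the event (1), each $f\in\mathcal F$ and $\lambda\ge1$ admit a coded policy $h$ with*
$$\mathrm{Cert}(h)\ge R(f)-C\Big(\ell^3\rho\sqrt\lambda+\ell\,\tau_f(\lambda)+\sqrt{\tfrac{\log(2/\delta)}m}\Big).$$

The proof is in Appendix A.7. The tail term always vanishes at $\lambda=T$.

### 5.2 Lower Bounds

Say that a class has *length at most $n$* if $\sum_tc_f(s_t)\le n$ for every member and every rollout. In both theorems below, $m^{-1/2}\le\rho\le1$ and $n\le T$ is odd. Each class comes with its own base policy and prompt distribution. The proofs are in Appendix B.

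**Theorem 4 (Tightness).** *Let $\varepsilon=\min\{1,\rho\sqrt n\}/24$. Each of the following holds for some class with $\mathfrak r_m\le\rho$ and length at most $n$.*

*(a) There is a verifier such that, on every sample, some maximizer $f$ of $\hat R$ has $\hat R(f)-R(f)\ge\varepsilon$.*

*(b) Let an algorithm query the verifier only on training prompts and output any policy $\hat\pi$. For some verifier, $\max_{f\in\mathcal F}R(f)-\mathbb E R(\hat\pi)\ge\varepsilon$.*

*(c) For a given $\gamma\in[\rho,1]$, approximating all members within Hellinger distance $\min\{1,\gamma\sqrt n\}/48$ requires at least $\exp(\lfloor D/\gamma^2\rfloor/8)$ policies.*

Parts (a) and (c) match Theorems 1 and 2. Part (b) matches Theorem 3, since returning the student with the best certificate is one such algorithm.

**Theorem 5 (Students must outperform the teacher).** *Suppose $m\ge1000$ and $\rho\sqrt n\le1$. There is a class with $\mathfrak r_m\le\rho$ and length at most $n$ with the following property. For every prefix code on policies, there are a verifier and a teacher $f\in\mathcal F$ such that, on the event (1), every coded $h$ satisfies*
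$$\hat R(h)\le\hat R(f)\quad\Longrightarrow\quad\mathrm{Cert}(h)\le R(f)-\frac1{72}\Big(\frac{Dn}m\Big)^{1/4}.$$

## 6 Discussion

**What controls overfitting.** Falling entropy is sometimes read as a symptom of overfitting in RLVR. At fixed token-level complexity and KL divergence, it improves the guarantee of Corollary 1. A small KL divergence is not enough by itself. However small $\rho$ is, sufficiently long responses allow a constant gap with divergence at most one nat (Appendix B).

**Limitations and future directions.** Our results determine rates. The constants are large, and we do not claim a numerically non-vacuous bound for a deployed model. Model size can still matter through $\rho$, which must be bounded separately. Optimality is in the worst case over classes, and a direct compression bound can be better for a very small adapter. Finally, the codes depend on the distribution of unlabeled prompts, and we give no efficient encoder. An efficient version of the extrapolated student is a natural next step.

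## 7 Related Work

**Compression and distillation.** Zhu et al. [1] extend the compression bounds of Lotfi et al. [2] to RLVR. Hsu et al. [15] transfer bounds from a distilled classifier to the original by paying for their discrepancy.

The closest coding method is requential coding [5]. It selects teacher samples from student proposals by relative entropy coding [18], and we use the same idea. Its length is the cumulative teacher–student divergence, measured after training. Theorem 2 bounds the cost in advance for every teacher in a class.

Compression by boosting goes back to Freund [10], and the median construction for real values follows [9]. Chaining is the classical remedy for the loss from discretizing at one scale; see [16] for PAC-Bayesian versions. Theorem 3 attains the chaining rate with the unmodified certificate.

**Autoregressive learning.** Policy classes over long horizons were analyzed through trajectory trees in [12]. For deterministic generators, end-to-end sample complexity can be $T$ times the VC dimension [3, 13]. For stochastic binary generators, Doron-Arad, Mehalel and Mossel [4] prove
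$$m_{\rm e2e}(\varepsilon)\le C\,(T/\varepsilon)\big(1+m_{\rm base}(c\varepsilon/T)\big)$$
for the realizable end-to-end and one-step sample complexities in KL divergence. This pays for the horizon in both the prefactor and the precision, and they show that each is needed in their comparisons. In terms of Rademacher complexity, Theorem 1 pays once, charges only altered decisions, and assumes no realizability. Our lower bounds use majorities of weakly biased tokens, a device that also appears in [4]. Dimension-free RLHF bounds for linear rewards under feature coverage are given in [14].

**Empirical findings.** RLVR has been observed to change a small fraction of token decisions [7, 8], which motivates effective length. Yang et al. [11] find that extrapolation during on-policy distillation can produce students that surpass their teachers. Theorems 3 and 5 give extrapolation a statistical role.

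## 8 Conclusion

Up to logarithms, the worst-case generalization gap of RLVR is the single-token Rademacher complexity times the square root of the number of altered decisions. The same two quantities determine how far a teacher can be compressed. Distillation followed by a compression bound attains the optimal rate once the student is allowed to extrapolate.

## Appendix A: Proofs of the Upper Bounds

### A.1 Notation and Standard Tools

We assume $\rho\le1/128$, since the upper bounds are otherwise trivial. In particular $m\ge128^2$, and $2^{-J}\ge128\rho$ implies $J\le\log m\le\ell$.

We use $\mathrm{TV}\le H$ and $H^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$, along with three standard inequalities.

- **Ville.** A nonnegative supermartingale started at $1$ ever exceeds $a$ with probability at most $1/a$.
- **Massart.** For finite $S\subset\mathbb R^m$, we have $\mathbb E\max_{a\in S}|\langle\sigma,a\rangle|\le\max_{a\in S}\|a\|_2\sqrt{2\log(2|S|)}$.
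- **Freedman [17].** Suppose a martingale starts at $0$, has increments bounded by $b$, and has total conditional variance at most $v$. It ever exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2v+2ab/3))$.

### A.2 One-Step Estimates

In Lemmas 1 and 2, fix a state $s$ and write $p=\pi_f(\cdot\mid s)$, $q=\pi_0(\cdot\mid s)$ and $c_f=c_f(s)$. Define the smoothed base policy
$$\nu_0=\Big(1-\frac1{2T}\Big)\pi_0+\frac1{2TV}.$$

**Lemma 1.** *The following hold.*

*(i) $c_f\le\sum_vp_v(1-q_v)$.*

*(ii) $c_f\le7\,\mathrm{TV}(p,q)/\rho$.*

*(iii) $\mathbb E_p\,(p/\nu_0)^{1/\ell}\le\exp(44c_f+22/T)$.*

*Proof.* Part (i) holds because the terms with $v=w$ vanish.

Put $\Delta=f(s,v)-f(s,w)$, $P(v,w)=p_vq_w$ and $P'(v,w)=P(w,v)=P(v,w)e^{-\Delta}$. Then
$$\rho^2c_f=\sum_{\Delta>0}(P+P')\min\{\rho^2,\Delta^2\}\le2\rho\sum_{\Delta>0}P\min\{1,\Delta\}\le\frac{2\rho}{1-1/e}\,\mathrm{TV}(P,P').$$
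Since $\mathrm{TV}(P,P')\le2\,\mathrm{TV}(p,q)$, part (ii) follows.

For (iii), passing to marginals gives
$$H^2(p,q)\le H^2(P,P')=2\sum_{\Delta>0}P\,(1-e^{-\Delta/2})^2\le2c_f.$$
Also $H^2(q,\nu_0)\le1/T$, so $H^2(p,\nu_0)\le4c_f+2/T$.

Let $a=1/\ell<1$ and $u=p/\nu_0\le2TV\le e^\ell$. We claim that
$$u^{1+a}-1-(1+a)(u-1)\le11(\sqrt u-1)^2.$$
For $u\le4$, the inequality $u^{1+a}\le(1-a)u+au^2$ bounds the left side by $(u-1)^2\le9(\sqrt u-1)^2$. For $u>4$, the left side is at most $eu\le4e(\sqrt u-1)^2$. Taking expectations under $\nu_0$ gives $\mathbb E_pu^a\le1+11H^2(p,\nu_0)$, which proves (iii). ∎

For an update $g$, define its *shrinkage* $g^\gamma$ state by state. The vector $g^\gamma(s,\cdot)$ is a fixed minimizer of $c_{g'}(s)$ subject to $\|g'(s,\cdot)-g(s,\cdot)\|_\infty\le\gamma$. A minimizer exists by compactness. Say that $g$ is *$\gamma$-accurate at $s$* if $\|g(s,\cdot)-f(s,\cdot)\|_\infty\le\gamma$.

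**Lemma 2.** *Let $\rho\le\gamma\le1$, and let $g$ be $\gamma$-accurate at $s$. On the support of $q$, put $X=\log\big(p/\pi_{g^\gamma}(\cdot\mid s)\big)$. With $A=3600$,*
$$|X|\le4\gamma,\qquad\mathrm{Var}_pX\le A\gamma^2c_f,\qquad0\le\mathbb E_pX\le\log\mathbb E_pe^X\le A\gamma^2c_f.$$

*Proof.* Let $d=f(s,\cdot)-g^\gamma(s,\cdot)$. Then $|d|\le2\gamma$ and $X=d+\log\mathbb E_pe^{-d}$, so $|X|\le4\gamma$. Since $f$ is feasible in the minimization, $c_{g^\gamma}\le c_f$.

Let $\Delta$ and $\Delta'$ be the differences of $f$ and of $g^\gamma$ between tokens $v$ and $w$. Then
$$(d_v-d_w)^2\le\min\{4\gamma,|\Delta|+|\Delta'|\}^2\le16\big(\min\{\gamma^2,\Delta^2\}+\min\{\gamma^2,\Delta'^2\}\big).$$
Average over $v\sim p$ and $w\sim q$, using $\gamma\ge\rho$ and $p\le e^4\pi_{g^\gamma}(\cdot\mid s)$:
$$\mathrm{Var}_p\,d\le\mathbb E(d_v-d_w)^2\le16\gamma^2(c_f+e^4c_{g^\gamma})\le900\gamma^2c_f.$$
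Finally, $\cosh u\le1+2u^2$ on $[-4,4]$, so
$$\mathbb E_pe^X=\mathbb E_{v,v'\sim p}\cosh(d_v-d_{v'})\le1+4\,\mathrm{Var}_p\,d.$$
The remaining inequalities follow from Jensen's inequality. ∎

**Lemma 3.** *Let $128\rho\le\gamma\le1$ and $N=\lceil2^{14}D/\gamma^2\rceil$. There are a set of at most $m$ labels and a map $\mathsf{Fit}$ from lists of $N$ labeled pairs to $\mathcal F$ with the following property. For every $f\in\mathcal F$ and distribution $\mu$ on pairs, a list drawn from $\mu^N$ admits, with probability at least $1/2$, a labeling for which*
$$\mu\{|\mathsf{Fit}-f|>\gamma\}\le1/8.$$

*Proof.* We first show that $\mathfrak r_{N'}\le2\sqrt{D/N'}$ for all $N'\le m$. Repeat each of $N'$ points $k=\lfloor m/N'\rfloor\ge m/(2N')$ times, and pad to $m$ points. Jensen's inequality removes the padding. A sum of $k$ signs is symmetric, with mean absolute value at least $\sqrt{k/2}$ by Khintchine's inequality. Jensen's inequality then gives $m\mathfrak r_m\ge\sqrt{k/2}\,N'\mathfrak r_{N'}$, which proves the claim.

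Since $N\le m$, we get $\mathfrak r_N\le\gamma/64$. We also get $|f|\le\mathfrak r_1\le\gamma\sqrt m/64$. Label each pair by rounding $f$ to the nearest multiple of $\gamma/32$. This uses at most $\sqrt m+2\le m$ labels.

Let $\mathsf{Fit}$ return a member of $\mathcal F$ within $\gamma/64$ of all labels, or an arbitrary member if none exists. With the labels above, its output is within $\gamma/32$ of $f$ on the list. Symmetrization and contraction give
$$\mathbb E\int|\mathsf{Fit}-f|\,d\mu\le\gamma/32+2\mathfrak r_N\le\gamma/16.$$
Two applications of Markov's inequality finish the proof. ∎

### A.3 Progressive Distillation

Given $f$ and $\lambda\ge1$, call $s_t$ *within budget* if $\sum_{u<t}c_f(s_u)\le\lambda$. All predecessors of such a state are also within budget.

**Proposition 1.** *Fix $Q$, $\lambda\ge1$ and $\gamma=2^{-J}\in[128\rho,1]$. For $f\in\mathcal F$, let $\mathcal G_f$ be the set of updates $g$ satisfying*
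$$\Pr_{x\sim Q,\,y\sim\pi_f}\big[g\text{ is not }\gamma\text{-accurate at some }s_t\text{ within budget}\big]\le1/m.$$
*There is a discrete distribution $\mathsf P$ on updates such that, for every $f\in\mathcal F$,*
$$\mathsf P(\mathcal G_f)\ge\exp\big(-C\ell^2D(\lambda+\gamma^{-2}+\ell)\big).$$

*Proof.* **Defining the distribution.** Let $k$ be the least odd integer that is at least $10\ell$. Let $N_j$ be the list size in Lemma 3 at precision $\gamma_j=2^{-j}$. Starting from $\nu_0$, run the following for $j=0,\dots,J$.

1. Draw $k$ lists of $N_j$ independent labeled pairs. For each pair, sample $x\sim Q$ and a rollout of $\nu_j$. Then choose a step, a token and a label uniformly.
2. Apply $\mathsf{Fit}$ to each list, and let $g_j$ be the pointwise median of the $k$ outputs.
3. Let $\nu_{j+1}$ be the policy of the shrinkage $g_j^{\gamma_j}$.

Let $\mathsf P$ be the law of $g_J$. It does not depend on a teacher.

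Now fix $f$. Let $\omega_\pi(s)$ be the probability that a rollout of $\pi$ from $Q$ visits $s$. On states that the teacher can visit, put $W_j(s)=\omega_{\pi_f}(s)/\omega_{\nu_j}(s)$. Set
$$K_0=\ell(2\ell+66\lambda),\qquad K_j=2\ell+A\gamma_{j-1}^2\lambda\quad(j\ge1).$$

**The probability that a round succeeds.** Condition on the earlier rounds, and define
$$\mu_j(s,v)=\omega_{\pi_f}(s)\,\mathbf 1\{W_j(s)\le e^{K_j}\}.$$
Its total mass is at most $TV$. It is at least $V$, because $W_j=1$ on initial states.

Let $E_i(z)$ count how many of the first $i$ fits in this round miss $f(z)$ by more than $\gamma_j$. Let $\mu^{(i)}$ be the normalization of $2^{E_i}\mu_j$. Call fit $i+1$ *good* if it misses on a set of $\mu^{(i)}$-mass at most $1/8$. The round *succeeds* if all its fits are good.

A pair drawn in step 1 has law $\omega_{\nu_j}(s)/(TV)$. Pointwise, $\mu^{(i)}$ is at most $2^kTe^{K_j}$ times this law. By Lemma 3, conditionally on all previous fits, the next fit is good with probability at least
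$$\tfrac12\big(2^kmTe^{K_j}\big)^{-N_j}.$$
The negative logarithm of the probability that all rounds succeed is therefore at most
$$C\ell\sum_{j=0}^JD4^j(\ell+K_j)\le C\ell D\big(\ell^2+\ell\lambda+\ell4^J+J\lambda\big)\le C\ell^2D(\lambda+\gamma^{-2}+\ell).$$

**Success implies accuracy.** Fix an outcome in which all rounds succeed. Each good fit multiplies the mass of $2^{E_i}\mu_j$ by at most $9/8$. The median can miss only where $E_k>k/2$. Hence
$$\mu_j\{|g_j-f|>\gamma_j\}\le TV\Big(\frac9{8\sqrt2}\Big)^k\le TVe^{-k/5}\le m^{-2}.\tag{2}$$

Let $b_j$ be the probability that a teacher rollout visits a state within budget at which $g_j$ is not $\gamma_j$-accurate. Let $a_j$ be the probability that it visits a state within budget with $W_j>e^{K_j}$. By (2), $b_j\le a_j+m^{-2}$.

By Lemma 1(iii), the process
$$W_0(s_t)^{1/\ell}\exp\Big(-\sum_{u<t}\big(44c_f(s_u)+22/T\big)\Big)$$
is a supermartingale under the teacher. Ville's inequality at level $m^2$ gives $a_0\le m^{-2}$.

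For $j\ge1$, Lemma 2 shows that
$$W_j(s_t)\exp\Big(-A\gamma_{j-1}^2\sum_{u<t}c_f(s_u)\Big)\,\mathbf 1\{g_{j-1}\text{ is }\gamma_{j-1}\text{-accurate at }s_1,\dots,s_{t-1}\}$$
is a supermartingale. Ville's inequality gives $a_j\le b_{j-1}+m^{-2}$.

By induction, $b_J\le2(J+1)/m^2\le1/m$. Thus $g_J\in\mathcal G_f$. ∎

The next lemma turns $\mathsf P$ into a deterministic codebook.

**Lemma 4.** *Suppose $\mathsf P(\mathcal G_f)\ge e^{-B}$ for all $f\in\mathcal F$, and let $w_f\ge1/m$ be finite weights. There is $\mathcal H\subseteq\mathcal F$ with $|\mathcal H|\le e^B$ such that every $f$ has some $h\in\mathcal H$ with $\mathcal G_f\cap\mathcal G_h\ne\emptyset$ and $w_h\le2w_f$.*

*Proof.* Call $f$ available if $\mathcal G_f$ is disjoint from the sets of all members chosen so far. Repeatedly choose an available member whose weight is at most twice the infimum of the available weights. By disjointness, the process ends within $e^B$ steps. For a given $f$, take the first chosen $h$ whose set meets $\mathcal G_f$. At that step $f$ was available, so $w_h\le2w_f$. ∎

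### A.4 Proof of Theorem 2

Apply Proposition 1 with $\lambda=\gamma^{-2}$. Fix $f$ and $g\in\mathcal G_f$, and write $L=L(f;Q)$. Let $t^*$ be the first step whose state is out of budget or at which $g$ is not $\gamma$-accurate. By Markov's inequality, under the teacher,
$$\Pr[t^*\le T]\le L/\lambda+1/m\le\gamma^2(1+L).$$

Let $\pi'$ follow $\pi_f$ before $t^*$ and $\pi_{g^\gamma}$ from then on. For the joint laws of $(x,y)$, we have $\mathrm{TV}(\pi_f,\pi')\le\gamma^2(1+L)$. The chain rule and Lemma 2 give $\mathrm{KL}(\pi'\|\pi_{g^\gamma})\le A\gamma^2L$. Therefore
$$H_Q(\pi_f,\pi_{g^\gamma})\le C\gamma\sqrt{1+L}.$$
Apply Lemma 4 with $w_f=1+L(f;Q)$. The triangle inequality through any $g\in\mathcal G_f\cap\mathcal G_h$ proves the theorem. ∎

### A.5 Proof of Theorem 1

**Symmetrization.** Fix $\lambda\ge1$ and $u>0$. Let $\mathcal B$ be the event that some $f$ has both effective lengths at most $\lambda$ and $|R(f)-\hat R(f)|>u+m^{-1/2}$.

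Given a sample in $\mathcal B$, fix such an $f$ and draw a second sample $x'_1,\dots,x'_m$. By Markov's inequality, the effective length of $f$ on it exceeds $4\lambda$ with probability at most $1/4$. By Chebyshev's inequality, the reward on it differs from $R(f)$ by more than $m^{-1/2}$ with probability at most $1/4$.

Let $Q$ be uniform on the $2m$ prompts, and put $\bar r_f(x)=\mathbb E_{y\sim\pi_f}r(x,y)$. Define
$$a_f=\big(\bar r_f(x_i)-\bar r_f(x_i')\big)_{i\le m},\qquad Z=\sup_{f:\,L(f;Q)\le3\lambda}\frac{|\langle\sigma,a_f\rangle|}m.$$
Swapping $x_i$ and $x_i'$ leaves $Q$ unchanged. It follows that $\Pr[\mathcal B]\le2\Pr[Z>u]$.

**Chaining.** Condition on both samples. We have $a_f\in[-1,1]^m$ and
$$\|a_f-a_h\|_2\le2\sqrt m\,H_Q(\pi_f,\pi_h).$$
Let $J$ be the largest integer with $2^{-J}\ge128\rho$. For $0\le j\le J$, Theorem 2 gives a codebook of log-size at most $B_j=C\ell^2D(4^j+\ell)$. It approximates each $f$ in the supremum by some $h_j$ within distance $C2^{-j}\sqrt\lambda$. Write
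$$a_f=a_{h_0}+\sum_{j=1}^J(a_{h_j}-a_{h_{j-1}})+(a_f-a_{h_J}).$$
Apply Cauchy–Schwarz to the last term and Massart's inequality to the others:
$$\mathbb E_\sigma Z\le C\sqrt{\frac{B_0}m}+C\sqrt\lambda\sum_{j=1}^J2^{-j}\sqrt{\frac{B_j}m}+C2^{-J}\sqrt\lambda\le C\ell^2\rho\sqrt\lambda.$$

**Combining the bounds.** Changing one sign changes $Z$ by at most $2/m$. McDiarmid's inequality gives $\Pr[\mathcal B]\le\delta/(2\lambda)$ when
$$u=C\ell^2\rho\sqrt\lambda+\sqrt{2\log(4\lambda/\delta)/m}.$$
Take a union bound over $\lambda=1,2,4,\dots$. For each $f$, use the least such $\lambda$ that bounds both effective lengths. Since $\rho\ge m^{-1/2}$, the terms $m^{-1/2}$ and $\sqrt{2\log(4\lambda)/m}$ are absorbed in the first term of $u$. ∎

### A.6 Proofs of Corollaries 1 and 2

Under any coupling, two tokens differ with probability at least the total variation distance between their laws. Lemma 1(ii) therefore gives $L(f;\mathcal P_0)\le7G(f)/\rho$, and likewise on the sample. This proves Corollary 2.

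For Corollary 1, put $U=\sum_t(1-\pi_0(y_t\mid s_t))$. Then $U\le-\log\pi_0(y\mid x)$ and $U\le T$. Let
$$a=1+\mathbb E_{\hat{\mathcal P}_0,\pi_f}U\le1+\hat\Lambda(f).$$

**Truncating the update.** Let $f^{[\lambda]}$ equal $f$ at states where the partial sum of $U$ is at most $\lambda$, and zero elsewhere. This set of states does not depend on $f$. By Jensen's inequality, the truncated class still has $\mathfrak r_m\le\rho$.

The two policies agree until the partial sum exceeds $\lambda$. Hence $\min\{U,\lambda\}$ has the same law under both. Write $u_Q$ for its mean on prompts from $Q$. Markov's inequality shows that their rewards under $Q$ differ by at most $u_Q/\lambda$. Lemma 1(i) gives $L(f^{[\lambda]};Q)\le1+u_Q$.

**Bounding the population term.** For each power of two $\lambda\in[1,\sqrt{m(1+T)}]$, apply Theorem 1 to the truncated class twice, with verifiers $r$ and $\min\{U,\lambda\}/\lambda$. Use failure probability $\delta/(4\lambda)$ each time. With probability at least $1-\delta$, all these gaps are at most $\kappa\sqrt{a+u}$, where
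$$u=u_{\mathcal P_0},\qquad\kappa=C\big(\ell^2\rho+\sqrt{\log(1/\delta)/m}\big).$$

If $\kappa\sqrt a\ge1$, the claim is trivial. Otherwise choose a power of two $\lambda$ with $\sqrt a/(2\kappa)<\lambda\le\sqrt a/\kappa$, which lies in the range above. The second verifier gives
$$u\le a+\lambda\kappa\sqrt{a+u}\le a+\sqrt{a(a+u)}\le2a+u/2,$$
so $u\le4a$. The first verifier then gives
$$|R(f)-\hat R(f)|\le5a/\lambda+\kappa\sqrt{5a}\le13\kappa\sqrt a.\qquad∎$$

### A.7 Proof of Theorem 3

Identify each policy with its joint law on $(x,y)$ under $\mathcal P_0$. We use the hockey-stick divergence $\mathcal E_\alpha(P,P')=\sum(P-e^\alpha P')_+$. It satisfies
$$\mathcal E_{\alpha+\alpha'}(P,P'')\le\mathcal E_\alpha(P,P')+e^\alpha\mathcal E_{\alpha'}(P',P'').\tag{3}$$
It suffices to treat powers of two $\lambda\le2T$. For a large constant $C_1$, put
$$w_f=\tau_f(\lambda)+1/m,\qquad\alpha_j=C_1\ell\,2^{-j}\sqrt\lambda.$$
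Let $j_0$ be the least $j$ with $\alpha_j\le1$, so that $\alpha_{j_0}>1/2$. Let $J$ be the largest integer with $2^{-J}\ge128\rho$.

We give $\pi_0$ a one-bit codeword. If $j_0>J$, then $\ell\rho\sqrt\lambda\ge c$ and this codeword proves the claim. Assume from now on that $j_0\le J$.

**Controlling likelihood ratios.** Fix $j\in[j_0,J]$ and write $\gamma=2^{-j}$. Apply Proposition 1 with $Q=\mathcal P_0$, and take $g\in\mathcal G_f$. Let $W$ be the likelihood ratio of a prefix under $\pi_f$ and $\pi_{g^\gamma}$.

Stop a rollout at the first prefix at which any of the following occurs: the state is out of budget, $g$ is not $\gamma$-accurate, or $|\log W|>\alpha_j$. The last condition is also checked on the complete response.

By Lemma 2, the stopped process $\log W$ has increments of size at most $4\gamma$. Under the teacher, its total drift and total conditional variance are each at most $A\gamma^2(\lambda+1)$. Since $\gamma\sqrt\lambda\le1$, the drift is at most $\alpha_j/2$ for large $C_1$. Freedman's inequality, with $a=\alpha_j/2$, $b=8\gamma$ and $v=2A\gamma^2\lambda$, bounds the probability of the last stopping condition by $1/m$. The teacher therefore stops with probability at most $\tau_f(\lambda)+2/m\le2w_f$.

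At a stopping prefix, $|\log W|\le\alpha_j+4\gamma\le5$. So the student stops with probability at most $2e^5w_f$. All other rollouts have $|\log W|\le\alpha_j$. Hence $\mathcal E_{\alpha_j}$ between $\pi_f$ and $\pi_{g^\gamma}$ is at most $Cw_f$ in both directions.

Now apply Lemma 4 and (3), noting that $\gamma^{-2}\ge\lambda+\ell$. We obtain $\mathcal H_{\lambda,j}\subseteq\mathcal F$ of log-size at most $C\ell^2D4^j$, in which every $f$ has a member $h_j$ with
$$\mathcal E_{2\alpha_j}(\pi_f,\pi_{h_j})\le Cw_f,\qquad\mathcal E_{2\alpha_j}(\pi_{h_j},\pi_f)\le Cw_f.$$
Using (3) once more, for $j_0<j\le J$,
$$R(h_J)\ge R(f)-C(\ell\rho\sqrt\lambda+w_f),\qquad\mathcal E_{6\alpha_j}(\pi_{h_{j-1}},\pi_{h_j})\le Cw_f.\tag{4}$$

**Extrapolating.** For $j>j_0$, let $\beta_j=1/(e^{6\alpha_j}-1)\ge c/\alpha_j$. Define the policy
$$h_j^+(y\mid x)\propto\big((1+\beta_j)\pi_{h_j}(y\mid x)-\beta_j\pi_{h_{j-1}}(y\mid x)\big)_+.$$
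The signed measure inside the parentheses has total mass $1$. Let $\eta(x)$ be its negative mass. Discarding the negative part cannot lower the reward, and dividing by $1+\eta(x)$ lowers it by at most $\eta(x)$. Also $\mathbb E\,\eta(x)=\beta_j\mathcal E_{6\alpha_j}(\pi_{h_{j-1}},\pi_{h_j})$. By (4),
$$R(h_j^+)\ge R(h_j)+\beta_j\big(R(h_j)-R(h_{j-1})-Cw_f\big).\tag{5}$$

**The code.** Every codeword other than that of $\pi_0$ names $\lambda$ and $j$. It then names either a member of $\mathcal H_{\lambda,j}$ or a pair in $\mathcal H_{\lambda,j-1}\times\mathcal H_{\lambda,j}$ to extrapolate. This takes at most $C\ell^2D4^j$ bits and does not involve the verifier. For such a codeword,
$$2\,\mathrm{pen}\le C\ell^2\rho\sqrt\lambda/\alpha_j+\zeta,\qquad\zeta=\sqrt{2\log(2/\delta)/m}.\tag{6}$$

**Choosing the student.** Let $\vartheta=C_2(\ell^2\rho\sqrt\lambda+w_f)$, with $C_2$ sufficiently large.

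Suppose that some $j\in(j_0,J]$ has $R(h_j)-R(h_{j-1})\ge\vartheta$, and take the largest one. The gain in (5) is at least the first term of (6). By (1),
$$\mathrm{Cert}(h_j^+)\ge R(h_j)-\zeta\ge R(h_J)-J\vartheta-\zeta.$$
If there is no such $j$, then (1), (6) and $\alpha_{j_0}>1/2$ give
$$\mathrm{Cert}(h_{j_0})\ge R(h_J)-J\vartheta-C\ell^2\rho\sqrt\lambda-\zeta.$$
In both cases the theorem follows from (4), $J\le\ell$ and $1/m\le\rho$. ∎

## Appendix B: Proofs of the Lower Bounds

**Common construction.** Prompts are uniform on a finite set, and tokens are $\pm1$. The base policy is uniform for $n$ steps and deterministic afterwards. For a sign function $b$ and a real function $\theta$ on prompts, define
$$r_b(x,y)=\mathbf 1\Big\{b(x)\sum_{t\le n}y_t>0\Big\},\qquad f_\theta(s,v)=\theta(x)\,v.$$
Every class of such updates has length at most $n$.

For any policy, let $a_\pi(x)=\Pr_\pi[\sum_{t\le n}y_t>0\mid x]-\frac12$. Its reward under $r_b$ is
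$$R_b(\pi)=\tfrac12+\mathbb E_x\,b(x)a_\pi(x).$$
For the update $f_\theta$ we have $a_\pi(x)=\varphi(\theta(x))$, where $\varphi$ is odd and increasing. Moreover,
$$\varphi(\gamma)\ge\min\{1,\gamma\sqrt n\}/12\qquad(0<\gamma\le1).\tag{7}$$
To see this, write $n=2k+1$. The derivative of the majority probability in the token mean $\mu$ is $\frac n2\binom{2k}k4^{-k}(1-\mu^2)^k$. This is at least $\sqrt n/8$ for $0\le\mu\le n^{-1/2}$. At $\theta=\gamma$ the mean is $\tanh\gamma\ge3\gamma/4$, and (7) follows.

**Proof of Theorem 4.** For (a) and (b), take $M\ge m/\varepsilon$ prompts and $\mathcal F=\{f_\theta:\|\theta\|_\infty\le\rho\}$. Then $\mathfrak r_m\le\rho$ and $\varphi(\rho)\ge2\varepsilon$.

For (a), fix any $b$. Let $\theta=\rho b$ on the training prompts and $\theta=0$ elsewhere. This maximizes $\hat R$, and its gap is at least $(1-m/M)\varphi(\rho)\ge\varepsilon$.

For (b), draw $b$ uniformly. Given the training prompts, the output is independent of the signs of all other prompts. Hence $\mathbb ER_b(\hat\pi)\le\frac12+\frac m{2M}\le\frac12+\varepsilon$. The update $f_{\rho b}$ has reward at least $\frac12+2\varepsilon$, so some $b$ satisfies the claim.

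For (c), take $M=\lfloor D/\gamma^2\rfloor$ prompts and the class $\|\theta\|_\infty\le\gamma$. Cauchy–Schwarz gives $\mathfrak r_m\le\gamma\sqrt{M/m}\le\rho$. If $\pi$ is within the stated distance of $\pi_{f_{\gamma b}}$, then by (7),
$$\mathbb E_x|a_\pi(x)-b(x)\varphi(\gamma)|\le\varphi(\gamma)/4.$$
So the sign of $a_\pi$ agrees with $b$ on at least $3M/4$ prompts. By Hoeffding's inequality, a fixed $\pi$ does this for at most a fraction $e^{-M/8}$ of all $b$. ∎

**Tightness of the corollaries.** In (a), we have $\hat\Lambda=n\log2$ and $G,\hat G\le n\rho/2$. Both corollaries are therefore tight up to logarithms. The KL divergence from the base is at most $n\rho^2/2$ on every prompt. For $\rho\le1/2$ and the least odd $n\ge\rho^{-2}$, it is at most $1$, while the gap is at least $1/24$.

**Proof of Theorem 5.** Put $u=\rho\sqrt n\in[m^{-1/2},1]$ and $K=\lceil mu\rceil\le2mu$. Let $\gamma=\frac\rho2\sqrt{m/K}$, so that $\sqrt u/3\le\gamma\sqrt n\le\sqrt u/2$.

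Take the prompt set $\{\pm1\}^K$. Let $\mathcal F$ consist of the updates $f_{\gamma\chi}$, where $\chi$ ranges over the $2^K$ parity functions. Massart's inequality gives $\mathfrak r_m\le2\gamma\sqrt{K/m}=\rho$. By (7), $\varphi:=\varphi(\gamma)\ge\sqrt u/36$.

For any policy $h$, Parseval's identity gives $\sum_\chi(\mathbb E\,\chi a_h)^2\le1/4$. Thus $R_\chi(h)\ge\frac12+\frac\varphi2$ for at most $\varphi^{-2}$ parities. By Kraft's inequality, at most $2^{K/2}$ policies have $|h|\le K/2$. Since $K\ge\sqrt m>31$,
$$\varphi^{-2}\le1296\sqrt m\le1296K<2^{K/2}.$$
Hence some $\chi$ has $R_\chi(h)<\frac12+\frac\varphi2$ for all $h$ with $|h|\le K/2$.

Choose the verifier $r_\chi$ and the teacher $f=f_{\gamma\chi}$. Then $\hat R(f)=R(f)=\frac12+\varphi$. If $|h|\le K/2$, then (1) gives
$$\mathrm{Cert}(h)\le R(h)\le R(f)-\sqrt u/72.$$
If $|h|>K/2$ and $\hat R(h)\le\hat R(f)$, then
$$\mathrm{Cert}(h)\le R(f)-\sqrt{\frac{K\log2}{4m}}\le R(f)-0.4\sqrt u.$$
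Finally, $\sqrt u=(Dn/m)^{1/4}$. ∎
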